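# Gaming Metric-Fair Derandomized Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Derandomization replaces a stochastic classifier $f:X\to[0,1]$ by a sampled deterministic classifier $\hat f:X\to\{0,1\}$, partly so that a rejected individual gains nothing by trying again. Wu, Chen, and Liu showed how to do this with low output variance while preserving metric fairness. They also observed that fairness deters manipulation by individuals who cannot see $\hat f$. We determine how far this protection can be extended to individuals who can query $\hat f$.

For Hamming distance on $n$ independent features, *every* $\alpha$-metric fair derandomization of low variance can be gamed by changing $O(\alpha)$ features after $O(\alpha\log n)$ queries. We construct a derandomization showing that both bounds are optimal. An additive fairness slack $\beta$ helps little until $\alpha\beta$ reaches a constant. Below that point, $O(\alpha)$ changes and $\mathrm{poly}(\alpha)\log n$ queries still suffice, whereas at $\alpha\beta=1/2$ the designer can force $\Omega(\sqrt n)$ changes. For $\ell_p$ fairness with $1\le p<2$, the optimal number of changes is $\Theta(\alpha^{p/(2-p)})$.

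## 1 Introduction

We consider a binary classifier that is sampled once and then deployed against strategic individuals. The model designer starts from a stochastic classifier $f$, constructs a family $\mathcal F$ of deterministic classifiers approximating it, and privately draws $\hat f\sim\mathcal F$. An individual with features $x$ may ask for the labels of some inputs, and then reports a nearby point $y$ in the hope that $\hat f(y)=1$.

Cotter, Narasimhan, and Gupta [CNG19] gave a derandomization whose aggregate output has low variance. Wu, Chen, and Liu [WCL22] used locality-sensitive hashing (LSH) to combine this with metric fairness [DHPRZ12], under which inputs at distance $r$ receive different labels with probability at most $\alpha r+\beta$.

Two of their motivations concern security. One is that stochastic classifiers fail under repeated attempts. The other comes from strategic classification [HMPW16]: under a fair family, moving a distance $r$ improves one's chances by at most $\alpha r+\beta$ [WCL22, Proposition B.1].

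That guarantee is for an individual who chooses $y$ without seeing any labels. Since $q$ adaptive queries lead to at most $2^q$ possible reports, it extends to a bound of $2^q(\alpha r+\beta)$, which is vacuous after $\log(1/r)$ queries. We ask whether a better derandomization could last much longer. The answer is that it can gain a factor of order $\alpha$ and no more. The obstacle is fairness itself, since less fair families are far harder to game.

### 1.1 Our Contributions

Suppose that there are $n$ independent features, and that the output variance is below its trivial upper bound by a constant.

1. We give an agent that games any $(\alpha,\beta)$-fair family at distance $r\gtrsim\beta+\alpha/n$ using $O(\alpha\log(1/r))$ queries (Section 3). For $\beta=0$, this means $O(\alpha)$ changed features and $O(\alpha\log n)$ queries. The tool is a binary search that exactly preserves the data distribution.

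2. We give a second agent that changes $O(\alpha)$ features, using $O(\alpha^4\log n)$ queries, whenever $\alpha\beta$ is below a constant (Section 4). This also covers threshold fairness and $\ell_p$ metrics with $p<2$.

3. We construct an unbiased, low-variance derandomization based on majority votes (Section 5). It shows that the number of changed features, the first agent's query count, and the condition on $\alpha\beta$ are all optimal up to constants.

The closest general attacks come from computational concentration of measure. For an arbitrary classifier with constant acceptance rate on a product space, Etesami, Mahloujifar, and Mahmoody [EMM20] change $O(\sqrt n)$ features using $\mathrm{poly}(n)$ queries; see [BEMN25] for a transport version. Under fairness, we remove the dimension from the first bound and make the second logarithmic.

The junta theorems of Friedgut [Fri98] and Bourgain [Bou02] already imply that sufficiently smooth Boolean functions depend mostly on boundedly many features. Bourgain's theorem is also the origin of the square-root threshold behind our condition on $\alpha\beta$. These juntas, however, can have size exponential in $\alpha$.

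Blanc, Koch, Lange, and Tan [BKLT22] find a nearest counterfactual, at distance $\Delta$, for a monotone function of maximum sensitivity $S$ using $S^{O(\Delta)}\log n$ queries. Our guarantee is for a random input and does not promise the nearest point. In exchange, it needs no monotonicity and is linear in the *average* sensitivity. Query attacks are also known for particular constructions, including linear classifiers [LM05] and Hamming LSH [KMS24].

### 1.2 Preliminaries

Let $X=\Omega^n$, with $\Omega$ finite and $n\ge2$, and let $d(x,x')=\frac1n|\{i:x_i\ne x_i'\}|$. Sampling one coordinate is an LSH for $d$, so the results of [WCL22] apply to this metric. The data distribution $\mathcal D$ is a product distribution on $X$. A *family* $\mathcal F$ is any distribution over functions $\hat f:X\to\{0,1\}$. We write $\log$ for the base-two logarithm.

**Output approximation.** The acceptance rate of $\hat f$ is $\mu=\mu(\hat f)=\mathbb E_{x\sim\mathcal D}[\hat f(x)]$. The *variance* of $\mathcal F$ is $\operatorname{Var}(\mu)$, which is trivially at most $\bar\mu(1-\bar\mu)$ for $\bar\mu=\mathbb E\mu$. We call the gap
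$$v:=\bar\mu(1-\bar\mu)-\operatorname{Var}(\mu)=\mathbb E[\mu(1-\mu)]$$
the *variance reduction*. If $f$ has mean bounded away from $0$ and $1$, then any derandomization with small bias and variance has $v=\Omega(1)$. Our attacks need nothing else about $f$.

**Individual fairness.** For $\alpha\ge1$ and $\beta\ge0$, the family is *$(\alpha,\beta)$-fair* if for all $x,x'\in X$,
$$\Pr_{\hat f\sim\mathcal F}[\hat f(x)\ne\hat f(x')]\le\alpha\, d(x,x')+\beta .$$
A stochastic classifier is $(\alpha,\beta)$-fair if $|f(x)-f(x')|$ obeys the same bound. The metric is $d$ unless another is named.

**Manipulation.** We use the usual black-box model, in which any input may be queried.

**Definition 1.1 (Agents and gain).** A *$(q,r)$-agent* knows $\mathcal F$ and $\mathcal D$. It receives $x\sim\mathcal D$, makes at most $q$ adaptive queries to $\hat f$, and reports a point $y$ with $d(x,y)\le r$. Its *gain* is $\Pr[\hat f(x)=0,\ \hat f(y)=1]$, taken over $x$, $\hat f$, and its own coins.

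Such an agent changes at most $rn$ features. Any procedure becomes a $(q,r)$-agent if it reports $x$ whenever it would exceed either budget.

## 2 Output Approximation Versus Deterrence

The two fair derandomizations of [WCL22] illustrate the conflict.

### 2.1 Random Threshold Derandomization

This family uses $\hat f(x)=\mathbf 1\{f(x)\ge\theta\}$ for one uniform $\theta\in[0,1]$. If $f$ is $(\alpha,\beta)$-fair, an agent can succeed only when $f(x)<\theta\le f(x)+\alpha r+\beta$. Its gain is therefore at most $\alpha r+\beta$, even with unlimited queries.

However, this family has $v=\frac12\mathbb E|f(x)-f(x')|$ for independent $x,x'\sim\mathcal D$. When $\beta=0$, the Efron–Stein inequality gives $v\le\alpha/\sqrt n$. In high dimension, the variance is nearly as large as it can be.

### 2.2 Locality-Sensitive Derandomization

Take $f\equiv1/2$ and uniform data on $\{\pm1\}^n$. With coordinate sampling as the hash, the LSH family picks a random feature and assigns independent fair labels to its two values. Now $v=1/8$. But binary search finds the feature in $1+\lceil\log n\rceil$ queries, and changing it yields gain $1/4$.

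One might blame this on the simplicity of the hash. The next section shows that no other construction avoids the problem.

## 3 Manipulation via Measure-Preserving Binary Search

Our agent first samples $u\sim\mathcal D$ until $\hat f(u)=1$. It then turns $u$ into its own input $x$ as far as it can while remaining accepted.

For $z\in\{\pm1\}^n$, let $w(z)$ be the hybrid that takes $u_i$ where $z_i=1$ and $x_i$ where $z_i=-1$. Let $A=\{z:\hat f(w(z))=1\}$, and write $z^B$ for $z$ with the coordinates in $B$ negated. Fix a binary tree of blocks with root $[n]$, in which each internal node $B$ is partitioned into children $B_1,B_2$.

**Move$(B,z)$**, defined for $z\in A$:

1. If $z^B\in A$, return $z^B$. Otherwise the call is *blocked*.
2. If $B$ is a leaf, return $z$.
3. Compute $z'=\mathrm{Move}(B_2,\mathrm{Move}(B_1,z))$.
4. If $(z')^B\notin A$, return $z'$. Otherwise set $z\leftarrow(z')^B$ and go to step 3.

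The agent reports $y=w(\mathrm{Move}([n],\mathbf 1))$.

Steps 1–3 are the familiar binary search for relevant features [BHL95]. On their own, they may steer the search toward rare points at which $\hat f$ is very sensitive, and fairness gives no control over such points. Step 4 prevents this by making the procedure a bijection. The device is that of the Garsia–Milne involution principle [GM81] and of cycle walking in cryptography [BR02].

### 3.1 Preservation of Measure

**Lemma 3.1 (Properties of the search).** *For every set $A$ and node $B$:*

- *(a) $\mathrm{Move}(B,\cdot)$ terminates and is a permutation of $A$.*
- *(b) Across all the runs $\mathrm{Move}(B,z)$, $z\in A$, no call $\mathrm{Move}(B',z')$ is made twice.*
- *(c) The output differs from $z^B$ in at most $\sum|B'|$ coordinates, where the sum is over the run's blocked calls at leaves $B'$.*
- *(d) A run with $b$ blocked calls makes at most $1+3b$ queries.*

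The proof is in Appendix A.1. By part (b), the expected number of times the adaptive search is blocked at a node is at most the probability that a random accepted point is blocked there. Fairness bounds that probability.

### 3.2 Cost of Manipulation

**Theorem 3.2 (Fair families can be gamed).** *Let $\mathcal F$ be $(\alpha,\beta)$-fair and let $\max\{\beta,2\alpha/n\}\le\rho\le1/2$. For a suitable tree, the procedure reports an accepted point whenever $\mu>0$. If $T$ is its number of queries, then*
$$\mathbb E[\mu\cdot d(x,y)]\le\tfrac32\rho\qquad\text{and}\qquad\mathbb E[\mu\cdot T]\le16\,\alpha\log(1/\rho),$$
*where both products are read as zero when $\mu=0$. Consequently, if $v>0$, some $(q,r)$-agent has gain at least $v/4$ with*
$$q=256\,v^{-2}\alpha\log(1/\rho)\qquad\text{and}\qquad r=24\,v^{-2}\rho .$$

The analysis also applies to a single classifier. For $h:\{\pm1\}^n\to\{0,1\}$, let $\mathrm{Inf}(h)=\sum_i\Pr_z[h(z)\ne h(z^{\{i\}})]$ be its total influence.

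**Corollary 3.3 (Counterfactuals under low influence).** *Let $h$ have mean $\mu>0$. The procedure maps a uniform $x$ to an exactly uniform point of $h^{-1}(1)$. In expectation, it changes at most $\mathrm{Inf}(h)/(4\mu)$ features and makes at most $\frac1\mu\left(2+\frac34\mathrm{Inf}(h)(\lceil\log n\rceil+1)\right)$ queries.*

The same distance is attained by one Metropolis sweep through the coordinates, which costs $n$ queries. The contribution here is the query bound. Both results are proved in Appendix A.2.

**Example 3.4.** Suppose there are $2^{20}$ uniform binary features, the family is $(3/2,0)$-fair, and each of its classifiers accepts half of the population. Then every individual can obtain acceptance. On average, this takes fewer than $52$ queries and at most $3/4$ of a changed feature.

## 4 Manipulation Under Additive Slack

Theorem 3.2 stops at distance about $\beta$. A designer might therefore hope that a small constant slack forces the number of changes to grow with $n$. We show that it does not.

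### 4.1 One Feature per Block

For uniform data on $\{\pm1\}^n$, our second agent assigns each feature independently and uniformly to one of $K$ blocks $B_1,\dots,B_K$. It then fixes $y$ one block at a time. Let $h^j$ be the classifier restricted by the values of $y$ on $B_1,\dots,B_{j-1}$. For each nonempty $B_j$, the agent does the following.

1. Estimate $a_i=\mathbb E_z[h^j(z)z_i]$ for all $i\in B_j$ from $N=\lceil2K\ln(2n)\rceil$ fresh uniform samples. Let $i_j$ have the largest estimate in absolute value.
2. Sample uniform $u$ until $h^j(u)=1$. If $u$ stays accepted when its coordinate $i_j$ is replaced by $x_{i_j}$, set $y_{i_j}=x_{i_j}$. Otherwise set $y_{i_j}=u_{i_j}$.
3. Set $y_i=x_i$ for every other $i\in B_j$.

Fixing coordinates in sequence while tracking the conditional acceptance probability follows [EMM20, BEMN25]. What is new is that, for a fair family, only one feature per block needs attention.

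**Theorem 4.1 (Small slack does not deter manipulation).** *For every $\eta\in(0,1)$ there is $c\in(0,1/2]$ such that the following holds for every $(\alpha,\beta)$-fair family with $\alpha\beta\le c$. There is an agent that makes $O_\eta(\alpha^4\log n)$ queries, changes $O_\eta(\alpha)$ features, and satisfies:*

- *(Uniform binary features) $\Pr[\mu\ge\eta\text{ and }\hat f(y)=0]\le\eta$.*
- *(Any product distribution) Its gain is at least $v/2-2\eta$.*

*Proof sketch.* Reveal a uniform input block by block, and follow the martingale of conditional acceptance probabilities. By fairness, each step has mean absolute size at most $\nu=\alpha/K+\beta$. The part of a typical step that is spread over several features has size about $1/\sqrt K$. Such parts therefore contribute variance about $\nu\sqrt K$ in total, which is small for $K\approx\alpha^2/c$. Nearly all the variance thus comes from one feature per block, and steering those features approximately conditions the input on acceptance. The full proof is in Appendices A.3 and A.4. ∎

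### 4.2 Threshold Fairness and $\ell_p$ Fairness

As in [WCL22], call a family *$(\sigma,\tau)$-threshold fair* if pairs within distance $\sigma$ are separated with probability at most $\tau$. For $\Omega\subset[0,1]$, let $d_p(x,x')=(\frac1n\sum_i|x_i-x_i'|^p)^{1/p}$.

**Corollary 4.2 (Other notions of fairness).** *The conclusions of Theorem 4.1 hold, with $O(s)$ changed features and $O(s^4\log n)$ queries, in both of the following cases:*

- *$\mathcal F$ is $(\sigma,\tau)$-threshold fair with $1/n\le\sigma\le1$ and $\tau\le c\sqrt\sigma$, and $s=1/\sqrt\sigma$.*
- *$\mathcal F$ is $(\alpha,0)$-fair for $d_p$ with $1\le p<2$, and $s=\alpha^{p/(2-p)}$.*

*The implied constants depend only on $\eta$ and $p$.*

The proof is in Appendix A.5.

## 5 Optimal Deterrence via Majority Votes

We now match these bounds, for uniform data on $\{\pm1\}^n$. Choose a uniform set $J$ of $m$ features, independent uniform signs $(\xi_i)_{i\in J}$, and a uniform $U\in[-1,1]$. The *vote* of $x$ is
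$$t(x)=U+\sum_{i\in J}\xi_ix_i .$$
Its distribution function $F$ is continuous and does not depend on $x$. The family $\mathcal F_{\mathsf{MV}}$ consists of the classifiers
$$\hat f(x)=\mathbf 1\{f(x)\ge F(t(x))\}.$$
As in the LSH family, the threshold is sampled without reference to $f$. Here, however, an agent must locate about $\sqrt m$ hidden features to move it appreciably.

**Theorem 5.1 (Majority vote derandomization guarantees).** *Suppose $|f(x)-f(x')|\le\alpha_0d(x,x')+\beta_0$ for all $x,x'$, where $\alpha_0,\beta_0\ge0$. Then $\mathcal F_{\mathsf{MV}}$ satisfies the following.*

- *(Output approximation) $\mathbb E\hat f(x)=f(x)$ for every $x$, and the variance is at most $1/m$.*
- *(Fairness) If $d(x,x')=\delta$, then*
$$\Pr[\hat f(x)\ne\hat f(x')]\le|f(x)-f(x')|+\sqrt2\min\{\sqrt m\,\delta,\sqrt\delta\}.$$
- *(Deterrence) For every integer $s\ge1$, every $(q,r)$-agent has gain at most*
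$$\alpha_0r+\beta_0+\frac{s-1}{\sqrt m}+2^q\binom ms r^s .$$
*The last term may be omitted if $rn<s$.*

In the next statement we identify $\{\pm1\}$ with $\{0,1\}$, so that $d_p=d^{1/p}$.

**Corollary 5.2 (The attacks are optimal).** *Fix $\gamma\in(0,1)$ and let $f\equiv1/2$. The following hold whenever the indicated $m$ is at most $n$ and is sufficiently large in terms of $\gamma$.*

- *For $m=\lfloor\alpha^2/2\rfloor$, the family is $(\alpha,0)$-fair. Gain $\gamma$ requires $\Omega(\alpha)$ changed features. At any distance $r\le\alpha^{-2}$, it requires $\Omega(\alpha\log(1/r))$ queries.*
- *For $1\le p<2$ and $m=\lfloor(\alpha/\sqrt2)^{2p/(2-p)}\rfloor$, the family is $(\alpha,0)$-fair for $d_p$. Gain $\gamma$ requires $\Omega(\alpha^{p/(2-p)})$ changed features.*
- *For $m=n$, the family is $(\alpha,\frac1{2\alpha})$-fair for all $\alpha$, is $(\sigma,\sqrt{2\sigma})$-threshold fair for all $\sigma$, and is $(\sqrt2,0)$-fair for $d_2$. Gain $\gamma$ requires $\Omega(\sqrt n)$ changed features.*

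In particular, when $n\gg\alpha^3$, an agent limited to $O(\alpha)$ changes needs $\Omega(\alpha\log n)$ queries. The proofs are in Appendix A.6.

## 6 Discussion

**Fairness limits robustness.** A small $\alpha$ protects the designer against an agent who sees no labels. Against an agent who can query, it has the opposite effect. A low-variance family that forces $s$ changes must have $\alpha=\Omega(s)$ or $\alpha\beta=\Omega(1)$, and majority votes realize both options. Keeping $\hat f$ secret delays the agent only by a number of queries logarithmic in $n$.

**Independence of features.** Some assumption on $\mathcal D$ is necessary. Let $\mathcal D$ be uniform on $\{\mathbf 1,-\mathbf 1\}$ and let $f(x)=d(x,-\mathbf 1)$. Then the random threshold family is $(1,0)$-fair, has variance zero, and allows gain at most $r$.

**Future work: query complexity under slack.** We have not determined the best power of $\alpha$ in the query bound of Theorem 4.1; it lies between $1$ and $4$. The constant $c$ from our proof is also very small. It would be interesting to sharpen both, and to extend the attacks to weakly dependent features.

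## References

- [BEMN25] S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. ISAAC 2025. arXiv:2509.21502.
- [BHL95] A. Blum, L. Hellerstein, N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *J. Comput. Syst. Sci.*, 1995.
- [BKLT22] G. Blanc, C. Koch, J. Lange, L.-Y. Tan. A query-optimal algorithm for finding counterfactuals. ICML 2022. arXiv:2207.07072.
- [Bou02] J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel J. Math.*, 2002.
- [BR02] J. Black, P. Rogaway. Ciphers with arbitrary finite domains. CT-RSA 2002.
- [CNG19] A. Cotter, H. Narasimhan, M. Gupta. On making stochastic classifiers deterministic. NeurIPS 2019.
- [DHPRZ12] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.
- [EKLM22] R. Eldan, G. Kindler, N. Lifshitz, D. Minzer. Isoperimetric inequalities made simpler. arXiv, 2022.
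- [EMM20] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. SODA 2020. arXiv:1907.05401.
- [Fri98] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
- [GM81] A. Garsia, S. Milne. A Rogers–Ramanujan bijection. *J. Combin. Theory Ser. A*, 1981.
- [HMPW16] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS 2016.
- [KMS24] M. Kapralov, M. Makarov, C. Sohler. On the adversarial robustness of locality-sensitive hashing in Hamming space. arXiv, 2024.
- [LM05] D. Lowd, C. Meek. Adversarial learning. KDD 2005.
- [Sza76] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
- [WCL22] J. Wu, Y. Chen, Y. Liu. Metric-fair classifier derandomization. ICML 2022. arXiv:2206.07826.

## A Omitted Proofs

### A.1 Properties of the Search

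*Proof of Lemma 3.1.* We prove (a)–(c) by induction on the height of $B$.

Let $A_0=\{z\in A:z^B\notin A\}$ be the set of blocked inputs. Let $\iota$ be the involution of $A$ that fixes $A_0$ and maps every other $z$ to $z^B$. At a leaf, $\mathrm{Move}(B,\cdot)=\iota$ and all the claims are immediate.

At an internal node, let $R(z)=\mathrm{Move}(B_2,\mathrm{Move}(B_1,z))$, which permutes $A$ by induction. Starting from $z_0\in A_0$, steps 3 and 4 compute $z_{i+1}=\iota(R(z_i))$ and return the first $z_\ell$ with $\ell\ge1$ that lies in $A_0$. Thus $\mathrm{Move}(B,\cdot)$ acts on $A_0$ as the first-return map of the permutation $\iota\circ R$.

(a) A first-return map of a permutation of a finite set is well defined and permutes $A_0$. On $A\setminus A_0$, the procedure acts as the permutation $\iota$.

(b) The excursions $z_0,\dots,z_{\ell-1}$ contain no repeats and are disjoint for different $z_0$. So $R$ is evaluated at most once at each point. Since $\mathrm{Move}(B_1,\cdot)$ is injective, each child is called at most once on each input. Induction handles the deeper calls.

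(c) An unblocked call returns $z^B$ exactly, so consider a blocked one. Write $H$ for unnormalized Hamming distance. For $i<\ell-1$ we have $z_{i+1}^B=R(z_i)$, and also $z_\ell=R(z_{\ell-1})$. The triangle inequality along $z_0^B,z_1^B,\dots,z_{\ell-1}^B,z_\ell$ gives
$$H(z_\ell,z_0^B)\le\sum_{i<\ell}H(R(z_i),z_i^B).$$
With $\tilde z_i=\mathrm{Move}(B_1,z_i)$, the $i$th term is at most
$$H(\tilde z_i,z_i^{B_1})+H(\mathrm{Move}(B_2,\tilde z_i),\tilde z_i^{B_2}).$$
Apply the induction hypothesis to these two child calls.

(d) Every pass through steps 3–4 contains a blocked child call. Otherwise $R(z_i)=z_i^B\in A$, which makes $z_i$ a fixed point of $\iota\circ R$ outside $A_0$. Such a point cannot lie on the orbit of $z_0\in A_0$. Distinct passes have distinct child calls, so the whole run has at most $b$ passes.

Apart from the very first query, every query belongs to a pass. It is either the opening test of one of the two child calls or the test in step 4. The total is at most $1+3b$. ∎

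### A.2 Cost of Manipulation

Fix $\hat f$ with $\mu>0$. For independent $u,x\sim\mathcal D$, let $u^{B\leftarrow x}$ be $u$ with block $B$ copied from $x$, and define
$$e_B=\Pr[\hat f(u)=1,\ \hat f(u^{B\leftarrow x})=0]=\tfrac12\Pr[\hat f(u)\ne\hat f(u^{B\leftarrow x})].$$
The equality holds because the two points are exchangeable. We claim that $y$ has law $\mathcal D$ conditioned on acceptance, and that
$$\mu\,\mathbb E[d(x,y)]\le\sum_{\text{leaves }B}\frac{|B|}n e_B,\qquad\mu\,\mathbb E[T]\le2+3\sum_{\text{nodes }B}e_B.\tag{1}$$

To see this, draw independent $a,b\sim\mathcal D$ and a uniform $z$. Define $w$ and $A$ from $(a,b)$ in place of $(u,x)$. Since $\mathcal D$ is a product distribution, $u=w(z)$ and $x=w(-z)$ are independent samples from $\mathcal D$. Move commutes with multiplication by a fixed sign vector. So the agent's run on $(u,x)$ queries and reports the same points of $X$ as $\mathrm{Move}([n],z)$ does on $(a,b)$.

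The agent conditions on $z\in A$, an event of probability $\mu$. Given this event and $(a,b)$, the point $z$ is uniform on $A$. By Lemma 3.1(a), $y$ therefore has the same law as $u$.

By Lemma 3.1(b), the number of blocked calls at $B$, summed over all starting points in $A$, is at most $|\{z\in A:z^B\notin A\}|$. Hence the agent's expected number of blocked calls at $B$ is at most $e_B/\mu$. Finding $u$ takes $1/\mu$ queries in expectation. Parts (c) and (d) now give (1).

*Proof of Theorem 3.2.* Let $K$ be the power of two in $[\alpha/\rho,2\alpha/\rho)$, so that $K\le n$. Split blocks as evenly as possible down to depth $\log K$. The leaves have size at most $2n/K$.

Fairness gives $\mathbb E_{\hat f}[e_B]\le\frac12\min\{1,\alpha|B|/n+\beta\}$. By (1),
$$\mathbb E[\mu\, d(x,y)]\le\alpha/K+\beta/2\le\tfrac32\rho .$$
The nodes at each depth partition $[n]$, so
$$2\sum_B\mathbb E[e_B]\le\sum_{t=0}^{\log K}\left(\min\{2^t,\alpha\}+2^t\beta\right)\le2\alpha+\alpha\left(\log\frac K\alpha+1\right)+2K\beta\le\alpha\left(8+\log\frac1\rho\right).$$
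Since $\alpha\ge1$ and $\log(1/\rho)\ge1$, (1) gives $\mathbb E[\mu T]\le16\alpha\log(1/\rho)$.

Finally, let $G$ be the event $\mu\ge v/2$. Then
$$\Pr[G,\ \hat f(x)=0]\ge\mathbb E[\mu(1-\mu)\mathbf 1_G]\ge v/2 .$$
By Markov's inequality, $\Pr[G,\ T>q]$ and $\Pr[G,\ d(x,y)>r]$ are each at most $v/8$ for the stated $q$ and $r$. The gain is at least $v/4$. ∎

*Proof of Corollary 3.3.* Use a balanced tree with singleton leaves, which has $\lceil\log n\rceil+1$ levels. We have $\sum_ie_{\{i\}}=\mathrm{Inf}(h)/4$. Resampling one coordinate at a time shows that $e_B\le\sum_{i\in B}e_{\{i\}}$. Substitute into (1). ∎

### A.3 One Feature per Block Carries the Variance

Fix $h:\{\pm1\}^n\to\{0,1\}$, with mean $\mu$ and Fourier expansion $h(z)=\sum_Sh_Sz^S$. Here $z^S$ denotes the monomial $\prod_{i\in S}z_i$. Let $\nu$ be the probability that $h$ changes when each coordinate of a uniform input is resampled with probability $1/K$. Then
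$$\nu=2\sum_Sh_S^2\left(1-(1-1/K)^{|S|}\right).$$
Put $\lambda=\nu\sqrt K$.

Let $\mathsf U$ be the experiment in which the blocks are random, $y$ is uniform and independent of them, and $i_j$ is chosen by step 1 of Section 4.1. Let $M_j$ be the mean of $h$ with $B_1,\dots,B_j$ fixed to $y$. Let $M_j'$ be its mean with only $B_1,\dots,B_{j-1}$ and $i_j$ fixed; for an empty block, $M_j'=M_j$. Under $\mathsf U$, the sequence
$$\mu=M_0,\ M_1',\ M_1,\ \dots,\ M_K',\ M_K=h(y)$$
is a martingale.

**Lemma A.1.** $\ \varepsilon:=\sum_j\mathbb E_{\mathsf U}(M_j-M_j')^2\le26\sqrt\lambda$.

The proof passes to the linear coefficients of random restrictions, a standard method for Bourgain-type inequalities; see, for example, [EKLM22].

*Proof.* Since $\varepsilon\le\operatorname{Var}(h)\le1/4$, we may assume $\lambda\le1$. Write
$$M_j-M_{j-1}=\sum_{i\in B_j}a_iy_i+R_j,$$
where $R_j$ collects the terms of degree at least two in the coordinates of $B_j$. Let $L_j=(\sum_{i\in B_j}a_i^2)^{1/2}$. Since $M_j'-M_{j-1}=a_{i_j}y_{i_j}$, orthogonality gives
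$$\varepsilon=\sum_j\mathbb E[R_j^2]+\sum_j\mathbb E[L_j^2-a_{i_j}^2],\tag{2}$$
with empty blocks contributing zero.

*Nonlinear terms.* A nonempty set $S$ contributes $h_S^2$ to the first sum exactly when the last block meeting $S$ contains at least two of its elements. For $s=|S|$, the probability that this block contains just one is
$$\frac1K\sum_{l=0}^{K-1}s(l/K)^{s-1}\ge\int_0^{1-1/K}st^{s-1}\,dt=(1-1/K)^s .$$
Therefore
$$\sum_j\mathbb E[R_j^2]\le\nu/2.\tag{3}$$

*Size of the linear terms.* The increment $M_j-M_{j-1}$ is a conditional expectation of $h(y)-h(y')$, where $y'$ resamples $B_j$. Hence $\mathbb E|M_j-M_{j-1}|\le\nu$. Khintchine's inequality [Sza76] states that $(\sum a_i^2)^{1/2}\le\sqrt2\,\mathbb E|\sum a_iy_i|$, and so
$$\mathbb E[L_j]\le\sqrt2\left(\nu+\mathbb E[R_j^2]^{1/2}\right).\tag{4}$$

*Linear terms other than the largest.* Condition on $B_1,\dots,B_{j-1}$ and the values of $y$ there, and put $k=K-j+1$. The coefficients $a_i$ of all remaining features are now fixed, with $\sum a_i^2\le1/4$. Each remaining feature joins $B_j$ independently with probability $1/k$.

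Call $i$ *heavy* if $a_i^2>1/k$, and let $Z$ be the sum of $a_i^2$ over the non-heavy members of $B_j$. Then
$$\mathbb E[Z^2]\le(\mathbb EZ)^2+\frac{\mathbb EZ}k\le\frac{2\,\mathbb EZ}k .$$
Hölder's inequality gives $(\mathbb EZ)^3\le(\mathbb E\sqrt Z)^2\,\mathbb E[Z^2]$. Since $\sqrt Z\le L_j$, it follows that $\mathbb EZ\le\sqrt{2/k}\;\mathbb E[L_j]$.

A heavy $i\in B_j$ can fail to be the largest only if $B_j$ contains another heavy feature. That event is independent of $\{i\in B_j\}$ and has probability at most $\Pr[L_j>k^{-1/2}]\le\sqrt k\,\mathbb E[L_j]$. Such features thus contribute at most
$$\sum_i\frac{a_i^2}k\cdot\sqrt k\,\mathbb E[L_j]\le\frac{\mathbb E[L_j]}{4\sqrt k}.$$
Adding the two contributions,
$$\mathbb E\Big[L_j^2-\max_{i\in B_j}a_i^2\Big]\le\frac{2\,\mathbb E[L_j]}{\sqrt k}.$$

*Estimation error.* Let $\zeta$ be the largest error in step 1. Given $B_j$ and the past, Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\zeta\le\sqrt{2\ln(2n)/N}\le1/\sqrt K$. Moreover, $\max_{i\in B_j}a_i^2-a_{i_j}^2\le4\zeta L_j$. Removing the conditioning, we obtain
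$$\mathbb E[L_j^2-a_{i_j}^2]\le\frac{6\,\mathbb E[L_j]}{\sqrt{K-j+1}}.\tag{5}$$

Now combine (2)–(5), using Cauchy–Schwarz and $\sum_{k\le K}k^{-1}\le\sum_{k\le K}k^{-1/2}\le2\sqrt K$:
$$\varepsilon\le\frac\nu2+6\sqrt2\left(2\nu\sqrt K+\sqrt{\tfrac\nu2\cdot2\sqrt K}\right)\le\frac\lambda2+6\sqrt2\left(2\lambda+\sqrt\lambda\right)\le26\sqrt\lambda.\qquad∎$$

### A.4 Manipulation Under Additive Slack

*Proof of Theorem 4.1.* We start with uniform binary features and a fixed $h$ with $\mu>0$. Let $\mathsf Q$ be the law of the agent's transcript, with each coordinate of $x$ revealed when it is first used.

Define an ideal transcript law $\mathsf P$ by altering step 3 only. Under $\mathsf P$, the coordinates revealed in that step are drawn with density $M_j/M_j'$ relative to uniform.

*The ideal experiment succeeds.* Step 2 is a Metropolis update that proposes a fresh uniform value for coordinate $i_j$. It preserves the uniform law on $\{h^j=1\}$, so $y_{i_j}$ has density $M_j'/M_{j-1}$ relative to uniform.

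These densities telescope. Under $\mathsf P$, the partition, together with the chosen indices and values of $y$ through round $j$, has density $M_j/\mu$ relative to $\mathsf U$. In particular, $h(y)=1$ almost surely.

Given the past and $i_j$, round $j$ changes a feature with probability
$$\frac1{M_{j-1}}\sum_{S\ni i_j}(h^j_S)^2\le\frac1{M_{j-1}}\sum_{S\cap B_j\ne\emptyset}(h^j_S)^2 .$$
The last sum has expectation $\nu/2$ under $\mathsf U$. So the expected number of changes under $\mathsf P$ is at most $K\nu/(2\mu)$.

Similarly, step 2 draws $1/M_{j-1}$ samples in conditional expectation, and hence at most $1/\mu$ in expectation. The expected number of queries under $\mathsf P$ is at most $K(N+2)/\mu$.

*The real experiment is close to the ideal one.* Let $\phi(t)=t\ln t$. The chain rule for relative entropy and the martingale property give
$$\mu\,\mathrm{KL}(\mathsf P\|\mathsf Q)=\sum_j\mathbb E_{\mathsf U}\Big[h(y)\ln\frac{M_j}{M_j'}\Big]=\sum_j\mathbb E_{\mathsf U}[\phi(M_j)-\phi(M_j')].$$
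For $\theta\in(0,1]$, define
$$\psi(t)=\int_t^\theta(s-t)\Big(\frac1s-\frac1\theta\Big)ds\quad\text{for }t\le\theta,$$
and $\psi(t)=0$ otherwise. Then $\psi$ is convex, $0\le\psi\le\theta/2$, and $(\phi-\psi)''\le1/\theta$.

By the bound on its second derivative, $\phi-\psi$ contributes at most $\varepsilon/(2\theta)$ to the sum. The expectation of $\psi$ is nondecreasing along the whole martingale, so $\psi$ contributes at most $\theta/2$. Optimizing over $\theta$ gives $\mu\,\mathrm{KL}(\mathsf P\|\mathsf Q)\le\sqrt\varepsilon$. By Pinsker's inequality and Lemma A.1,
$$\mathrm{TV}(\mathsf P,\mathsf Q)\le2\lambda^{1/8}/\sqrt\mu.\tag{6}$$

*Averaging over the family.* Take $h=\hat f$ and $K=\lceil\alpha^2/c\rceil\le2\alpha^2/c$. Fairness gives $\mathbb E\nu\le\alpha/K+\beta$. Since $\alpha\beta\le c$, we have $K\,\mathbb E\nu\le3\alpha$ and $\mathbb E\lambda\le3\sqrt c$.

Allow the agent $9\alpha/(2\eta^2)$ changes and $3K(N+2)/\eta^2$ queries. Under $\mathsf P$, Markov's inequality shows that, for each budget, the probability that $\mu\ge\eta$ and the budget is exceeded is at most $\eta/3$. By (6) and Jensen's inequality, passing to $\mathsf Q$ adds at most $2(3\sqrt c)^{1/8}/\sqrt\eta$. This is at most $\eta/3$ for small enough $c=c(\eta)$. Since $KN=O_\eta(\alpha^4\log n)$, the first claim follows.

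*General product distributions.* The agent draws $u\sim\mathcal D$ and a uniform $z\in\{\pm1\}^n$. It defines the hybrid map $w$ so that $w(z)=x$ and $w(-z)=u$. As in Appendix A.2, $w$ is independent of $z$. The map $w$ does not increase distances, so $h=\hat f\circ w$ is an $(\alpha,\beta)$-fair family on the cube. The agent runs the binary attack on $h$ from $z$ and applies $w$ to the result.

Let $v'$ be the variance reduction of this family, and let $z'$ be an independent uniform point. The triangle inequality gives
$$2v=\Pr[h(z)\ne h(-z)]\le2\Pr[h(z)\ne h(z')]=4v'.$$
The gain is therefore at least
$$\Pr[\mu(h)\ge\eta,\ h(z)=0]-\eta\ \ge\ v'-2\eta\ \ge\ v/2-2\eta.\qquad∎$$

### A.5 Other Notions of Fairness

*Proof of Corollary 4.2.* Two points at distance $\delta$ are joined by a path of at most $\lceil\delta n/\lfloor\sigma n\rfloor\rceil\le1+2\delta/\sigma$ steps, each of length at most $\sigma$. Threshold fairness thus bounds their separation probability by $\tau(1+2\delta/\sigma)$. Since $\tau\le c\sqrt\sigma$ and $c\le1/2$, the family is $(1/\sqrt\sigma,\ c\sqrt\sigma)$-fair, and Theorem 4.1 applies.

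For the second case, every $\sigma\in(0,1]$ satisfies
$$d_p\le d^{1/p}\le\sigma^{1/p-1}d+\sigma^{1/p}.$$
So the family is $(\alpha',\beta')$-fair with $\alpha'=\alpha\sigma^{1/p-1}$ and $\beta'=\alpha\sigma^{1/p}$. Choosing $\sigma=(c/\alpha^2)^{p/(2-p)}$ gives $\alpha'\beta'=c$ and $\alpha'=\sqrt{c/\sigma}=O(\alpha^{p/(2-p)})$. ∎

### A.6 Majority Vote Derandomization Guarantees

*Proof of Theorem 5.1.* A sum of $\ell$ uniform signs takes any given value with probability at most $1/\sqrt{\ell+1}$. After adding $U$, it has density at most $1/(2\sqrt{\ell+1})$. In particular, $F$ is $1/(2\sqrt m)$-Lipschitz.

*Output approximation.* The threshold $F(t(x))$ is uniform on $[0,1]$, so $\mathbb E\hat f(x)=f(x)$.

For the variance, first fix $J$ and $U$. Then $\hat f(x)$ is a symmetric threshold function of $(\xi_ix_i)_{i\in J}$, so its Fourier expansion has the form
$$\hat f(x)=\sum_{S\subseteq J}g_{|S|}(x)\prod_{i\in S}\xi_ix_i .$$
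Parseval's identity in $\xi$ and Bessel's inequality in $x$ give
$$\operatorname{Var}_\xi(\mu)=\sum_{k=1}^m\sum_{|S|=k}\Big(\mathbb E_x\Big[g_k(x)\prod_{i\in S}x_i\Big]\Big)^2\le\sum_{k=1}^m\mathbb E_x[g_k(x)^2].$$
Since $\sum_{k\ge1}\binom mk g_k(x)^2\le1/4$, the terms with $k<m$ total at most $1/(4m)$. Also, $|g_m(x)|$ is at most half the probability that a given vote is pivotal, so $g_m(x)^2\le1/(4m)$.

The conditional mean $\mathbb E_\xi[\mu]$ does not depend on $J$. As $U$ ranges over $(-1,1)$, each threshold passes at most one possible value of the sum of signs. So this mean ranges over an interval of length at most $1/\sqrt m$, and has variance at most $1/(4m)$. The total variance is at most $3/(4m)$.

*Fairness.* Replacing $f(x)$ by $f(x')$ in the definition of $\hat f(x)$ changes the label with probability $|f(x)-f(x')|$. It remains to bound the probability that a fixed number $b$ separates $t(x)$ from $t(x')$.

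Fix $J$, and suppose that $x$ and $x'$ differ on $k$ of its features. Then $t(x)=V+W$ and $t(x')=V-W$, where $W$ is a sum of $k$ signs. The variable $V$ is independent of $W$ and has density at most $1/(2\sqrt{m-k+1})$. Separation requires $|V-b|\le|W|$, which has probability at most
$$\min\Big\{1,\sqrt{\tfrac k{m-k+1}}\Big\}\le\sqrt{2k/m}.$$
Finally, $k$ is a nonnegative integer with mean $m\delta$, so $\mathbb E\sqrt k\le\min\{m\delta,\sqrt{m\delta}\}$.

*Deterrence.* Fix $x$ and the agent's coins. There are then at most $2^q$ possible reports, and this list does not depend on the sampled classifier. Each differs from $x$ on $s$ or more features of $J$ with probability at most $\binom ms r^s$, and with probability zero if $rn<s$.

If no report on the list does so, then $F(t(y))\ge F(t(x))-(s-1)/\sqrt m$. Success then requires
$$f(x)<F(t(x))\le f(x)+\alpha_0r+\beta_0+\frac{s-1}{\sqrt m}.$$
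The bound follows because $F(t(x))$ is uniform. ∎

*Proof of Corollary 5.2.* Here $\alpha_0=\beta_0=0$. The fairness claims follow from Theorem 5.1 and the inequalities
$$\min\{\sqrt m\,\delta,\sqrt\delta\}\le m^{1/p-1/2}\delta^{1/p}\quad(1\le p\le2),\qquad\sqrt{2\delta}\le\alpha\delta+\frac1{2\alpha}.$$

Take $s=\lfloor\gamma\sqrt m/2\rfloor+1$ in the deterrence bound. Gain $\gamma$ forces $rn\ge s>\gamma\sqrt m/2$, which proves all three claims about changed features.

Gain $\gamma$ also forces $2^q(emr/s)^s\ge\gamma/2$. If $r\le\alpha^{-2}\le1/m$, then $emr/s\le(2e/\gamma)\sqrt r$. Hence, for sufficiently large $m$,
$$q\ge s\Big(\tfrac12\log\frac1r-\log\frac{2e}\gamma\Big)-\log\frac2\gamma=\Omega\big(\alpha\log(1/r)\big).\qquad∎$$
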